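# Ergodicity of the Gaussian Unitary Ensemble without Supersymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new proof of the theorem of Pluhař and Weidenmüller that, in the bulk of the GUE spectrum, the autocorrelation function of a real observable decays at least as the inverse square of the difference in energy or magnetic field. The observables are smooth functions, with polynomially bounded derivatives, of finitely many Green-function elements at complex energies, or smooth functions of finitely many scattering matrices, real energies included. The result for the energy holds for every unitary ensemble that obeys the standard formula for ratios of characteristic polynomials. That formula, a variance decomposition and two resolvent estimates replace the supersymmetric integral and its boundary terms.

An experiment deals with one Hamiltonian and averages over the energy or over a magnetic field. Random-matrix theory averages over Hamiltonians. Ergodicity is the statement that the two procedures give the same answer.

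For level statistics this has long been known [1,2], and it reflects the mixing property of the sine process [3]. Decorrelation of eigenvalue gaps has also been proved for deformed Wigner matrices, at separations that grow as a power of the dimension [4]. For general observables of the Gaussian Unitary Ensemble (GUE), which involve eigenvectors and several energies or fields at once, the only proof known to us is that of Pluhař and Weidenmüller [5]. They write the autocorrelation function as an integral over graded matrices and pass to polar coordinates. The Berezinian is singular and produces a hierarchy of boundary terms, whose asymptotic orders must be found. The details are deferred to a second paper.

The proof below uses ordinary integrals only, and we give it in full. For the energy, we integrate out the eigenvectors and obtain a ratio of characteristic polynomials, as Fyodorov, Khoruzhenko and Nock did at a single energy [6]. Its zeros and poles form two distant clusters, and the decay is read off from a block determinant. For the field, the autocorrelation function is a variance. We bound its eigenvector part by the Gaussian Poincaré inequality and by spectral averaging in the manner of Refs. [7,8]. We bound its eigenvalue part by Bessel's inequality, using the familiar free-fermion description of parametric correlations [9].

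Let the Hermitian $N\times N$ matrix $H$ have density proportional to $\exp[-N\operatorname{tr}\mathcal V(H/N)]$. The GUE has $\mathcal V(x)=x^2/2$, so its elements have variance $N$. We put $E=Ne$, with $e$ a fixed interior point of the limiting spectrum at which the density $\rho$ is positive. The mean level spacing is $d=1/\rho$. For an $N\times M$ matrix $W$ with $W^\dagger W=N$, let

$$
g_j=W^\dagger(E+\omega_j-H_j)^{-1}W,\qquad S_j=\frac{1-ig_j}{1+ig_j},\qquad F=\Phi(g_1,\dots,g_k). \tag{1}
$$

Here $M$, $k$, $\omega_j$ and $\Phi$ are independent of $N$. We admit two classes of observables.

(a) All $\operatorname{Im}\omega_j>0$, and $\Phi$ is a smooth function of the real and imaginary parts of its arguments. It and all its derivatives are polynomially bounded. This includes every product of retarded and advanced Green-function elements, with or without open channels. Traces are added below.

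(b) All $\operatorname{Im}\omega_j\ge0$, and $\Phi$ is a smooth function of the $S_j$ on the closed unit ball $\|S_j\|\le1$. This includes cross sections, conductances and their products at real energies. Other coupling strengths are covered, since they act on $S_j$ by smooth Möbius maps.

For the dependence on energy we take $H_j=H$. With $\operatorname{Cov}(X,Y)=\mathbb E XY^*-\mathbb EX\,\mathbb EY^*$, we define $C_{\mathcal E}(s)=\lim_{N\to\infty}\operatorname{Cov}(F(E+s),F(E))$. For the dependence on the field we use the model of Ref. [5],

$$
H_j^\pm=H^{I}\pm b_0V^{II}+b_jV^{III}. \tag{2}
$$

The three matrices are independent GUE matrices of variances $N$, $1$ and $1$, and $b_1,\dots,b_k$ are fixed. We write $C_{\mathcal B}=\operatorname{Cov}(F^+,F^-)$.

**Theorem.** *Let $F$ belong to class (a) or (b). For the GUE, and for every ensemble that obeys Eq. (5) below,*

$$
|C_{\mathcal E}(s)|\le C/|s|,\qquad\text{and}\qquad |C_{\mathcal E}(s)|\le C/s^2\ \text{ if $F$ is real}. \tag{3}
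$$

*For the Gaussian model (2) and $|b_0|\ge1$,*

$$
\limsup_{N\to\infty}|C_{\mathcal B}|\le C/b_0^2. \tag{4}
$$

Constants may depend on the observable and on $e$, but not on $s$, $b_0$ or $N$. Ergodicity follows by integration. As $N\to\infty$, the running average over an interval of length $\Delta$ differs from $\mathbb EF$ by $O(1/\Delta)$ in mean square. For the field, this average is taken along the stationary family $H^I\cos(b/\sqrt N)+\sqrt N\,V^{II}\sin(b/\sqrt N)$, whose linearization appears in Eq. (2). Our proof applies to that family as well.

Three limits of validity should be stated. (i) As in Ref. [5], the spectral edges are excluded. (ii) The Green function of a closed system has infinite variance at real energies. Class (a) therefore needs a fixed positive imaginary part, which may be arbitrarily small compared with $d$. (iii) We prove Eq. (4) for Gaussian $H^I$. Reference [5] passes to non-Gaussian ensembles by quoting the universality of local and parametric correlations [10]. That result transfers Eq. (4) in the same way, and we do not reprove it.

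Our starting point concerns eigenvalues only [11]. Let $x_n$ be the eigenvalues of $H-E$. For distinct complex numbers $z_l,y_l$ with $\epsilon_l=\operatorname{sgn}\operatorname{Im}y_l\ne0$,

$$
\lim_{N\to\infty}\mathbb E\prod_n\prod_l\frac{z_l-x_n}{y_l-x_n}
=e^{\alpha\sum_l(z_l-y_l)}\,
\frac{\det\big[e^{i\pi\rho\epsilon_m(y_m-z_l)}/(y_m-z_l)\big]}{\det\big[1/(y_m-z_l)\big]}, \tag{5}
$$

where $\alpha=\mathcal V'(e)/2$. This is Eq. (2.14) of Strahov and Fyodorov. It holds for the GUE and for the even polynomial potentials treated by them.

Call $\phi$ *tame* if $|\phi(x)|\le\exp[(ax+C)/(1+x^2)]$ on the real axis, for some real $a$ with $|a|\le C$. Then $|\phi|^2\le(x^2+2ax+C')/(x^2+1)$, so Eq. (5) gives

$$
\limsup_N\mathbb E\prod_n|\phi(x_n)|^2\le C'',\qquad
\limsup_N\mathbb E\,\big|\operatorname{tr}(E+i-H)^{-1}\big|^p<\infty\quad\text{for all }p. \tag{6}
$$

The second bound follows from the first by taking $\phi=\exp[(\pm x+1)/(1+x^2)]$. The factors $(z-x)/(y-x)$ are tame, locally uniformly in $z$ and non-real $y$. By Vitali's theorem the limit (5) is thus locally uniform and extends to coinciding points. It is also stationary, that is, invariant under a common real shift of all points. Hence Eqs. (5) and (6) are unaffected if $E$, or the variance or dimension of the GUE, changes by $O(1)$.

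From now on, $W$ has independent standard complex Gaussian elements. By unitary invariance this replaces $g_j$ by $Tg_jT$, with $T=(W^\dagger W/N)^{1/2}\to1$. It changes $S_j$ by $O(\|T-1\|)$. In class (a), moments of Gaussian quadratic forms give

$$
\mathbb E_W\|g_j\|^p\le C_p\big(1+|\operatorname{tr}(E+i-H_j)^{-1}|\big)^p, \tag{7}
$$

where a subscript on $\mathbb E$ names the variables averaged. In both classes, therefore, $F$ changes by $o(1)$ in mean square.

We first treat the energy. We claim that any two observables of class (a) obey

$$
\lim_{N\to\infty}\big[\mathbb E\,F_1(E)F_2(E+s)-\mathbb EF_1(E)\,\mathbb EF_2(E+s)\big]=c/s+O(s^{-2}), \tag{8}
$$

with the same $c$ for both signs of $s$. If $\Phi_1$ and $\Phi_2$ have compact support, the bounds on $c$ and on the error are uniform as $\operatorname{Im}\omega_j\to0$. Equation (8) implies Eq. (3). Indeed, for real $F$ stationarity makes $C_{\mathcal E}$ even, so $c=0$, as observed in Ref. [5].

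Let $\gamma_a$ be the real and imaginary parts of the elements of the $g_j$, and let $w_n$ be the rows of $W$ in the eigenbasis of $H$. Then $\gamma_a=\sum_nw_n\Theta_a(x_n)w_n^\dagger$. The matrix $\Theta_a(x)$ is Hermitian for real $x$ and is a combination of $1/(\omega_j-x)$ and $1/(\omega_j^*-x)$.

For $\sigma>0$, the function $\Phi_r/\prod_a\cosh\sigma\gamma_a$ is of Schwartz class. For compact support we may take $\sigma=0$. By Fourier transformation it suffices to prove Eq. (8), with constants polynomial in the real parameters $t=(t_{ra})$, for

$$
F_r(E)=\exp\Big[i\sum_nw_nA_r(x_n)w_n^\dagger\Big],\qquad A_r=\sum_a(t_{ra}\pm i\sigma)\Theta_a,\qquad r=1,2.
$$

We fix $\sigma$ so small that $\|\operatorname{Im}A_r\|\le1/4$ on the real axis. Then $\det(1+2\operatorname{Im}A_r)^{-1}$ is tame, so $\mathbb E|F_r|^2$ is bounded uniformly in $t$. Likewise $\det(1-iA_r)^{-1}$ is tame uniformly in $t$, because its modulus is at most $\det(1+\operatorname{Im}A_r)^{-1}$. Gaussian integration yields

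$$
\mathbb E_W\,F_1(E)F_2(E+s)=\prod_n\det\big[1-iA_1(x_n)-iA_2(x_n-s)\big]^{-1}. \tag{9}
$$

This determinant splits into two clusters. Let $q(x)=\prod_j(x-\omega_j)^M(x-\omega_j^*)^M$, of degree $\nu$. Choose $\Lambda=C(1+|t|)\ge\max(1,d)$ so that all $|\omega_j|<\Lambda$ and $\|A_r(x)\|\le1/4$ for complex $|x|\ge\Lambda$. For complex $|s|>2\Lambda$, the determinant has no zeros outside the discs of radius $\Lambda$ around $0$ and $s$. Multiplied by $q(x)q(x-s)$, it is a monic polynomial. Scaling the $A_r$ to zero shows that each disc contains $\nu$ of its zeros. Thus

$$
\det\big[1-iA_1(x)-iA_2(x-s)\big]=\frac{p_1(x,u)}{q(x)}\,\frac{p_2(x-s,u)}{q(x-s)},\qquad u=1/s, \tag{10}
$$

with monic $p_r$ of degree $\nu$ whose zeros lie in $|x|<\Lambda$. The coefficients are bounded and analytic in $u$. They therefore extend to $u=0$, where $p_r=q\det(1-iA_r)$.

The functions $q/p_r$ remain uniformly tame for $|u|\le u_0=c_0\Lambda^{-3}$, with $c_0$ a small constant. To see this, put $\chi=p_1(x,u)/p_1(x,0)$ and let $|u|\le1/(4\Lambda)$. For complex $|x|\ge2\Lambda$, the location of the zeros gives $|\chi|\le3^\nu$. For real $|x|\le2\Lambda$, Eq. (10) gives

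$$
|\chi|=\Big|\det\big[1-i(1-iA_1(x))^{-1}A_2(x-s)\big]\,\frac{q(x-s)}{p_2(x-s,u)}\Big|\le2^M3^\nu .
$$

By the Schwarz lemma in $u$, we have $|\chi-1|\le C\Lambda|u|$ on both sets. Hence $|\log\chi|\le\Lambda^{-2}$ there for $|u|\le u_0$. Since $\chi=1$ at $x=\infty$, it follows that $\log\chi=a/x+O(x^{-2})$ for $|x|\ge2\Lambda$, with $|a|\le2/\Lambda$ and an absolute constant. So $1/\chi$ is tame, and $p_1$ has no real zeros. The same holds for $p_2$.

We now treat $u$ and real $s$ as independent variables and set

$$
Y(u,s)=\lim_N\mathbb E\prod_n\frac{q(x_n)\,q(x_n-s)}{p_1(x_n,u)\,p_2(x_n-s,u)},\qquad
Y_r(u)=\lim_N\mathbb E\prod_n\frac{q(x_n)}{p_r(x_n,u)}.
$$

By Eq. (6), these functions are analytic and uniformly bounded for $|u|\le u_0$. We evaluate $Y$ by Eq. (5), taking the zeros and poles to be distinct at first. In both determinants the off-diagonal blocks are $O(1/s)$. Therefore $Y-Y_1Y_2=O(s^{-2})$.

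The constant is controlled by interpolation. On a lattice $s\in s_0+2d\,\mathbb Z$, the exponentials in Eq. (5) do not vary. By Cauchy's determinant formula, $Y-Y_1Y_2$ is there a ratio of polynomials in $s$. The denominator is monic of degree $D=2\nu^2$, with zeros in $|s|\le2\Lambda$, and the numerator has degree at most $D-2$. We apply Lagrange's formula to the numerator at lattice points $s_l$ within distance $d$ of $4l\Lambda$, for $l=1,\dots,D-1$. For $|s|\ge4\Lambda$ this gives

$$
|Y(u,s)-Y_1Y_2|\le C\,\frac{\Lambda^2}{s^2}\max_l|Y(u,s_l)-Y_1Y_2|\le C'\,\frac{\Lambda^2}{s^2}. \tag{11}
$$

The first inequality extends to coinciding points by continuity.

Finally we put $u=1/s$ and expand the bounded analytic function $Y_1Y_2$ around $u=0$. For $|s|\ge2/u_0$ we obtain Eq. (8), with $|c|\le C\Lambda^3$ and error at most $C\Lambda^6/s^2$. For smaller $|s|$ the same bound holds because the covariance is bounded. This proves Eq. (8), and with it Eq. (3) in class (a).

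Class (b) reduces to the case of compact support. Equations (5) and (9) show that, at non-real energies, the $g_j$ converge jointly in distribution to $\alpha+\pi\rho K_j$. With energies in units of $d$, the law of the $K_j$ depends neither on $e$ nor on the ensemble.

Take the GUE with $e=2\cos\theta$, where $\alpha=\cos\theta$ and $\pi\rho=\sin\theta$. For $W$ along the first $M$ basis vectors, the Schur complement formula reads $g_j^{-1}=e-g_j'+o(1)$. Here $g_j'$ is formed from the remaining minor and a Gaussian $W$. Thus $\cos\theta+K_j\sin\theta$ and $(\cos\theta-K_j\sin\theta)^{-1}$ have the same joint law. Equivalently, the joint law of the matrices $\hat S_j=(1-iK_j)(1+iK_j)^{-1}$ is invariant under a common phase factor $e^{-2i\theta}$, and $\theta$ is arbitrary. This is a special case of a known invariance [12].

An observable of class (b) is smooth in the $\hat S_j$. Fix $2kM+1$ distinct phases $\zeta$. At any point, at most $kM$ of them make one of the matrices $1+\zeta\hat S_j$ singular. By a finite partition of unity, we split $\Phi$ into pieces on each of whose supports at most $kM$ phases are ever singular. Any two pieces then share a regular phase. After rotation by that phase, both are smooth functions of the $K_j$ with compact support. Equation (8) applies, so Eq. (3) holds uniformly as $\operatorname{Im}\omega_j\to0$.

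Moving a real $\omega_j$ to $\omega_j+i\eta$ changes $g_j$ by at most $\eta\sum_n|w_n|^2/(\omega_j-x_n)^2$. The sum is bounded in probability, by Eq. (6) and because a level falls within $\delta$ of $\omega_j$ with limiting probability $O(\delta)$. So the limits $\eta\to0$ and $N\to\infty$ commute, and Eq. (3) is proved.

It remains to treat the magnetic field. Put $\tau=2b_0^2$. The pair $H^I\pm b_0V^{II}$ has the same law as $H_0+V_0+\sqrt\tau\,U_\pm$. These are independent GUE matrices, with variance $N-b_0^2-1$ for $H_0$ and $1$ for the others. For the stationary family the same representation holds with $\tau=2b_0^2+o(1)$ and variance $N-\tau-1$ for $H_0$. We write

$$
H=H_0+\sqrt\tau\,U,\qquad V_j=V_0+b_jV^{III},\qquad H_j=H+V_j,\qquad V=(V_0,V^{III}).
$$

The observables $F^\pm$ differ only in having independent copies of $U$. Hence

$$
C_{\mathcal B}=\operatorname{Var}(\mathbb E_UF)=\mathbb E\operatorname{Var}_{V,W}(\mathbb E_UF)+\operatorname{Var}(\mathbb E_Uf),\qquad f=\mathbb E_{V,W}F. \tag{12}
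$$

By unitary invariance, $f$ is a symmetric function of the eigenvalues of $H$. We show that both terms are $O(1/\tau)$.

We count all energies from $E$, write $\langle x\rangle=(1+x^2)^{1/2}$, and take $N$ large at fixed $b_0$. We use three standard facts about the GUE [13], in which $c_1>0$ is a small constant.

- The mean level density is bounded above everywhere, and bounded below for $|x|\le2c_1N$.
- The number of levels in an interval is distributed as a sum of independent Bernoulli variables.
- The orthonormal oscillator functions $\varphi_l$ of the ensemble obey $\varphi_l(x)^2\le C/N$ for $l\ge N$ and $|x|\le c_1N$.

We may assume $\eta=\operatorname{Im}\omega_j>0$. In class (b) our bounds are uniform in $\eta$, so that $\eta\to0$ can be taken at fixed $N$. Suppressing the index $j$ where possible, we define

$$
G=(\omega-H_j+iWW^\dagger)^{-1},\qquad
\Gamma=-\operatorname{Im}G=G^\dagger(\eta+WW^\dagger)G=G(\eta+WW^\dagger)G^\dagger .
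$$

Then $S=1-2iW^\dagger GW$ and $\|(1+ig)^{-1}\|\le1$, and

$$
\tfrac i2\,\delta S=(1+ig)^{-1}\delta W^\dagger GW+W^\dagger G\,\delta W(1+ig)^{-1}+W^\dagger G\,\delta H_j\,GW. \tag{13}
$$

Moreover $|\delta F|\le\Xi\sum_j\|\delta S_j\|$. Here $\Xi\ge1$ is a constant in class (b) and a polynomial in the $\|g_j\|$ in class (a).

Everything follows from two estimates, the second written in the eigenbasis of $H$:

$$
\|\mathbb E_U\Gamma\|\le\kappa/\tau+O(N^{-2}), \tag{14}
$$

$$
\mathbb E_{V,W}\,\Xi^2\,\Gamma_{nn}\le L(x)\,\langle x_n\rangle^{-2}. \tag{15}
$$

The variable $\kappa$ depends only on $H_0$ and $V$ and is bounded in mean square. The symmetric function $L$ of the eigenvalues has bounded moments of all orders. It changes by at most a bounded factor when one eigenvalue is moved arbitrarily. We first deduce Eq. (4) and then prove the two estimates.

By the Gaussian Poincaré inequality, the first term of Eq. (12) is at most $C\,\mathbb E|\nabla_{V,W}\mathbb E_UF|^2$. The squared norms of the first two terms in Eq. (13) are at most $\operatorname{tr}(\delta W^\dagger\Gamma\,\delta W)$. That of the third is at most $\operatorname{tr}\Gamma\,\operatorname{tr}(\delta V_j\Gamma\,\delta V_j)$. The variations do not depend on $U$, so the Cauchy–Schwarz inequality gives

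$$
|\nabla_{V,W}\mathbb E_UF|^2\le C\sum_j\mathbb E_U\big[\Xi^2(1+\operatorname{tr}\Gamma_j)\big]\,\|\mathbb E_U\Gamma_j\|.
$$

Now $\mathbb E_{U,W}[\Xi^2(1+\operatorname{tr}\Gamma_j)]$ is bounded in mean square. In class (a) this follows from Eqs. (6) and (7). In class (b) we sum Eq. (15) over $n$, letting a unit-variance part of $\sqrt\tau\,U$ play the role of $V_j$ and the rest of $H_j$ that of $H$. By Eq. (14), the first term of Eq. (12) is thus at most $C/\tau+o(1)$.

For the second term, let $\Omega_I$ be the normalized Slater determinant of the $\varphi_l$ with $l\in I$, where $|I|=N$. Let $\Omega$ be the one with $I_0=\{0,\dots,N-1\}$, so that $\Omega^2$ is the eigenvalue density. We expand $f\Omega=\sum_Ic_I\Omega_I$.

The ratios $\Omega_I/\Omega$ form an orthonormal basis of the symmetric polynomials, with degrees $e_I=\sum_{l\in I}l-N(N-1)/2$. By unitary invariance, each is orthogonal to all polynomials of lower degree in the elements of $H$. It is therefore a Hermite polynomial of degree $e_I$ in these elements. Let $\beta$ be the ratio of the variances of $H_0$ and $H$, so that $\beta/(1-\beta)\le N/\tau$. Since $e_I\ge\max I-N+1$, Mehler's formula gives

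$$
\operatorname{Var}(\mathbb E_Uf)=\sum_{I\ne I_0}\beta^{e_I}|c_I|^2\le\sum_{l\ge N}\beta^{\,l-N+1}n_l\le\frac N\tau\sup_{l\ge N}n_l,\qquad n_l=\sum_{I\ni l}|c_I|^2. \tag{16}
$$

We must show that $n_l\le C/N$. Denote one eigenvalue by $y$ and the others by $x'$, take norms in $L^2(dx')$, and put

$$
a_y(x')=\sqrt N\int_0^y\varphi_l(t)\,\Omega(t,x')\,dt .
$$

Then $\sqrt{n_l}=\|\int f\,\partial_ya_y\,dy\|$. We have $a_{+\infty}=a_{-\infty}$ because $l\ge N$. Also $f(+\infty,x')=f(-\infty,x')$, because a level at infinity decouples. We may therefore integrate by parts without a boundary term.

Equations (13) and (15) give $|\partial_yf|\le CL_*\langle y\rangle^{-2}$, where $L_*(x')=\sup_yL(y,x')$. The bound on $\varphi_l$ and its normalization give $|\int_0^y\varphi_l^2|\le C|y|/N$ for all $y$. Bessel's inequality and the Cauchy–Schwarz inequality now yield, respectively,

$$
\|a_y\|^2\le\frac{C|y|}N,\qquad
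\|L_*^2a_y\|^2\le\frac{C|y|}N\,\mathbb E\big[L^4\,\#\{n:|x_n|\le|y|\}\big]\le\frac{C\langle y\rangle^2}N .
$$

Hence $\|L_*a_y\|^2\le\|a_y\|\,\|L_*^2a_y\|\le C\langle y\rangle^{3/2}/N$, and

$$
\sqrt{n_l}\le CN^{-1/2}\int\langle y\rangle^{-5/4}\,dy\le C'N^{-1/2}.
$$

This proves Eq. (4), given the two estimates.

To prove Eq. (14), fix a unit vector $v$ independent of $U$. By Poisson's formula, $G$ is the average of $(\omega-H_j-\zeta WW^\dagger)^{-1}$ over a standard Cauchy variable $\zeta$. Fix $\zeta$ and condition on the compression of $H_j+\zeta WW^\dagger$ to $v^\perp$, with eigenvalues $\lambda_a$. The $vv$ element of the resolvent at $z$ is

$$
\Big[z-X_0-\sum_a\frac{X_a}{z-\lambda_a}\Big]^{-1}.
$$

The $X$'s are independent, and $X_0$ is a real Gaussian. Each $X_a$ is the squared modulus of a shifted complex Gaussian of variance $\tau$, so its density is at most $1/\tau$. The averaged spectral density of $v$ at $t$ equals the probability density of $X_0+\sum_aX_a/(t-\lambda_a)$ at $t$. It is therefore at most $\min_a|t-\lambda_a|/\tau$.

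Let $\ell(t)$ be the distance from $t$ to the $(M+2)$th nearest eigenvalue of $H_j$. The span of the corresponding $M+2$ eigenvectors contains a unit vector orthogonal to $v$ and to the columns of $W$. Hence $\min_a|t-\lambda_a|\le\ell(t)$, whatever $v$, $W$ and $\zeta$ are. This gives Eq. (14) with

$$
\kappa=\mathbb E_U\int_{|t|\le c_1N}\frac{\eta\,\ell(t)}{|t-\omega|^2}\,dt .
$$

In this range of $t$, the first two GUE facts give $\mathbb P(\ell>y)\le Ce^{-y/C}$ for $y\le c_1N$, and always $\ell\le|t|+\|H_j\|$. So $\ell$ and $\kappa$ are bounded in mean square.

To prove Eq. (15), let

$$
m=1+\sum_j|\operatorname{tr}(i-H_j)^{-1}|,\qquad \mu=1+\sum_n\langle x_n\rangle^{-3/2}.
$$

Both have bounded moments, by Eq. (6) and the GUE facts. Both change by $O(1)$ when one $x_n$ is moved, since that is a perturbation of rank one. We obtain $L=C\mu^3\,\mathbb E_Vm^p$ for some $p$.

Consider first $R=(G^{-1}+i)^{-1}$ and $\Gamma^R=-\operatorname{Im}R$. By the Schur complement formula, $R_{nn}=1/(\xi_n-x_n)$, where

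$$
\xi_n=\omega+i-(V_j)_{nn}+i|w_n|^2-(v_n^\dagger-iw_nW'^\dagger)\,R'\,(v_n-iW'w_n^\dagger).
$$

Primes refer to the system without level $n$, and $v_n$ is the off-diagonal part of column $n$ of $V_j$. Since $\operatorname{Im}\xi_n\ge1$, we have $\langle x_n\rangle\le3|\xi_n|\,|\xi_n-x_n|$.

The squared Hilbert–Schmidt norms of $R'$, $R'W'$ and $W'^\dagger R'$ are at most $|\operatorname{tr}R'|$, and $\|W'^\dagger R'W'\|\le1$. Moreover $|\operatorname{tr}R'|\le Cm$, by the resolvent identity and because the channels and the deleted level have bounded rank. Averaging over the Gaussian variables of row $n$, we find

$$
\Gamma^R_{nn}\le9|\xi_n|^3\langle x_n\rangle^{-2},\qquad \mathbb E_{V,W}|\xi_n|^p\le C_p\,\mathbb E_Vm^p. \tag{17}
$$

Next let $\tilde G=(G^{-1}+ih)^{-1}$ for a matrix $0\le h\le1$, and let $\tilde\Gamma=-\operatorname{Im}\tilde G$. Then

$$
\tilde G=R+i\tilde G(1-h)R=R+iR(1-h)\tilde G .
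$$

We multiply the first identity on the left by $(\eta+WW^\dagger+h)^{1/2}$ and take the norm of column $n$. Since $\|\tilde\Gamma\|\le\|\tilde G\|$, this gives

$$
\tilde\Gamma_{nn}\le2(1+\|\tilde G\|)\,\Gamma^R_{nn}. \tag{18}
$$

In class (a) we take $h=0$ and use $\|G\|\le1/\eta$. Equations (7), (17) and (18) then prove Eq. (15).

In class (b) we take $h=\operatorname{diag}\langle x_n\rangle^{-1}$ and write $V_j=V_j^\perp+\vartheta h$. The Gaussian variable $\vartheta$ is independent of $V_j^\perp$ and has standard deviation at least $1/\mu$. Adding a standard Cauchy variable to $\vartheta$ and averaging turns $G$ into $\tilde G$. The density of $\vartheta$ is at most $C\mu$ times that of the sum, as one sees by keeping only shifts toward the origin of length at most $1/\mu$. Since $\Gamma_{nn}\ge0$,

$$
\mathbb E_V\Gamma_{nn}\le C\mu\,\mathbb E_V\tilde\Gamma_{nn}. \tag{19}
$$

To bound $\|\tilde G\|$, put $Q=\sum_n\langle x_n\rangle^{1/2}\Gamma^R_{nn}$, which is at least $\|h^{-1/4}R\|^2$. Let $\psi$ be the image of a unit vector under $\tilde G$. Then $\psi^\dagger h\psi\le\|\psi\|$. The second identity for $\tilde G$ gives $\psi^\dagger h^{-1/2}\psi\le Q(1+\|\psi\|)^2$. By Hölder's inequality,

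$$
\|\psi\|^6\le(\psi^\dagger h\psi)\,(\psi^\dagger h^{-1/2}\psi)^2\le Q^2\,\|\psi\|\,(1+\|\psi\|)^4 .
$$

Thus $\|\tilde G\|\le1+16Q^2$. Since $Q\le9\sum_n\langle x_n\rangle^{-3/2}|\xi_n|^3$, Eqs. (17)–(19) yield Eq. (15) with $L=C\mu^3\,\mathbb E_Vm^9$. This completes the proof of the theorem.

The theorem also covers polynomials in traces of Green functions at non-real energies, with coefficients in class (a). Each trace is the average of a diagonal element over an additional Gaussian column of $W$. In Eq. (8) we give the two factors different additional columns. In Eq. (12), averaging over those columns can only lower the variance.

To sum up, for observables of classes (a) and (b) in the bulk, the decay in energy comes from the block structure of one determinant. The decay in the field, for the Gaussian model, comes from two elementary variance bounds. Unitary symmetry enters through Eq. (5), the Slater determinants and the bounded density of $X_a$. We make no claim for the orthogonal or symplectic ensembles.

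---

[1] A. Pandey, Ann. Phys. (N.Y.) **119**, 170 (1979).

[2] T. Guhr, A. Müller-Groeling and H. A. Weidenmüller, Phys. Rep. **299**, 189 (1998).

[3] A. Soshnikov, Russian Math. Surveys **55**, 923 (2000).

[4] G. Cipolloni, L. Erdős and D. Schröder, *Quenched universality for deformed Wigner matrices*, arXiv:2106.10200.

[5] Z. Pluhař and H. A. Weidenmüller, *Ergodicity of random-matrix theories: the unitary case*, arXiv:cond-mat/9912458.

[6] Y. V. Fyodorov, B. A. Khoruzhenko and A. Nock, *Universal K-matrix distribution in β = 2 ensembles of random matrices*, arXiv:1304.4368.

[7] F. Wegner, Z. Phys. B **44**, 9 (1981); B. Simon and T. Wolff, Commun. Pure Appl. Math. **39**, 75 (1986).

[8] L. Erdős, B. Schlein and H.-T. Yau, arXiv:0811.2591; M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, arXiv:1509.01799.

[9] C. W. J. Beenakker and B. Rejaei, Physica A **203**, 61 (1994).

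[10] G. Hackenbroich and H. A. Weidenmüller, Phys. Rev. Lett. **74**, 4118 (1995).

[11] E. Strahov and Y. V. Fyodorov, Commun. Math. Phys. **241**, 343 (2003). The Gaussian formula goes back to A. V. Andreev and B. D. Simons, Phys. Rev. Lett. **75**, 2304 (1995). See also A. Borodin and E. Strahov, Commun. Pure Appl. Math. **59**, 161 (2006).

[12] P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Waves Random Media **9**, 91 (1999).

[13] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010), Chap. 3 and Sec. 4.2; G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, 1975), Theorem 8.22.9.
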